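# How Deep Must a Learned Device Sampler Be? Depth Bounds for Federated Learning in Cooperative Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FedL) with device-to-device (D2D) offloading trains on a few sampled devices, which collect data from their neighbors. A proposed way to choose them is to train a shallow graph neural network on small networks and reuse it on large ones. We determine how deep such a sampler must be in the worst case, for one-hop offloading with non-binding capacities. The sampler may use $\alpha$ times the number of devices needed to reach all data, and may miss a fraction $\eta$ of the data. For $N$ devices without identifiers, and a decoder that reads only the computed node states, the optimal depth is
$$\Theta\big(\log_\alpha N\cdot(1+\log_\alpha(1/\eta))\big)$$
whenever $(\ln N)^8\le\alpha\le N^{1/16}$ and $N^{-2}\le\eta\le1/100$. The lower bound allows unlimited width and training on the target network. With random identifiers and a short server broadcast, the same law holds with the maximum degree $\Delta$ in place of $N$. In terms of size, such samplers of fixed depth $\ell\ge2$ need $\alpha\ge N^{\Omega(1/(\ell\log\ell))}$ when $\eta=1/N$, which is tight up to the factor $\log\ell$ in the exponent. Consequently, the Kuhn–Moscibroda–Wattenhofer lower bounds for approximating dominating sets in a fixed number $\ell$ of rounds improve from $\Delta^{\Omega(1/\ell)}$ to the optimal $\Delta^{\Omega(1/\sqrt\ell)}$, and from $N^{\Omega(1/\ell^2)}$ to $N^{\Omega(1/(\ell\log\ell))}$.

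## I. Introduction

A FedL server in a large edge network can work with only a few devices at a time. D2D links reduce the harm of this limit, because a device that is left out can pass its data to a trusted neighbor that takes part. The value of sampling a device then depends on its neighborhood, and on which other devices are sampled.

Wang, Morabito, Hosseinalipour, Chiang and Brinton [1] formulated this joint sampling and offloading problem. Their loss bound contains a term that grows with the share of data outside the sampled set. To choose the set, they train a two-layer graph convolutional network (GCN) on networks of ten devices and apply it to networks of up to 800. They note that devices with high individual scores need not form a good set, and add a sequential filter, GCN-branch, for this reason.

This leaves a basic question. *Can a learned sampler of fixed depth keep its quality as the network grows, and if not, how must its depth grow?* We answer it for worst-case topologies. The answer requires stronger locality lower bounds for dominating sets than were known.

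### A. Related Work

**Learned solvers on graphs.** Message-passing networks without identifiers distinguish no more than color refinement does [2], [3]. Sato et al. [4] and Loukas [5] transferred impossibility results from distributed computing to such networks, and Yehudai et al. [6] studied failures of size generalization. Recent positive results cover random geometric graphs [7], uniform facility location [8], and graphs of bounded degree and treewidth [9]. Loevenich et al. [10] study learned covering under a limited information horizon. We ask instead for the optimal dependence of depth on size, degree and accuracy over all graphs.

**Locality of dominating sets.** A sampled set that reaches all data is a dominating set. Kuhn, Moscibroda and Wattenhofer [11] proved that $\ell$ rounds of communication force approximation ratios $\Delta^{\Omega(1/\ell)}/\ell$ and $N^{\Omega(1/\ell^2)}/\ell$. Up to factors polynomial in $\ell$ and logarithmic in $\Delta$ or $N$, the known upper bounds are $\Delta^{O(1/\sqrt\ell)}$, due to Kuhn and Wattenhofer [12], and $N^{O(1/\ell)}$ [11]. To our knowledge, both quadratic gaps had remained open. We close the first, and close the second up to a factor $\log\ell$.

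**Origin of the techniques.** Our contribution is in the lower bounds. The upper bounds are variants of the algorithms in [11], [12], and use the decompositions of [13], [14].

Hiding good vertices behind layers of geometrically growing degree goes back to [11], and also appears in the matching lower bounds [15], [16]. There, each further round of hiding multiplies the degree. Our new step restarts this growth periodically, so that $rq$ rounds cost only $O(r+q)$ multiplications.

Our second construction uses the multiplicativity of fractional domination under strong products [17]. We apply it to a certificate that is feasible only on average over indistinguishable devices. Passing to covers of high girth is standard [11].

### B. Motivating Toy Example

Consider 30 vehicles in a line, each able to offload to its immediate neighbors. Sampling vehicles $2,5,\dots,29$ reaches all data with ten devices.

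A sampler that sees four hops cannot tell vehicles $5,\dots,26$ apart, so it samples these 22 with a common probability $x\le\mathbb E|\mathcal S|/22$, where $\mathcal S$ is the sampled set. The neighborhoods of the eleven vehicles $1,4,\dots,16,18,21,\dots,30$ overlap only at vehicle 17. Reaching all eleven therefore requires $\mathbb E|\mathcal S|+x\ge11$, and so $\mathbb E|\mathcal S|>10.5$.

This overhead is only five percent. In the $d$-dimensional product of the line, however, it compounds to more than $1.05^d$, which is a power of the network size $30^d$.

### C. Outline and Summary of Contributions

- We model learned samplers with and without identifiers (Sec. II).
- We find the optimal depth up to a constant factor, in the ranges of $\alpha$ and $\eta$ given in the abstract. The result is in terms of size without identifiers, and in terms of degree with them (Sec. III).
- With identifiers and $\eta=1/N$, we find the optimal exponent of $N$ up to a factor $O(\log\ell)$ (Sec. IV-A).
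- We derive consequences for multi-pass decoders and for distributed dominating set algorithms (Sec. IV-B).

## II. System and Optimization Model

### A. Edge Device and Network Model

The D2D topology is a simple undirected graph $G=(\mathcal N,\mathcal E)$. We write $\Gamma(v)$ for the set consisting of $v$ and its neighbors. All devices have the same features and the same amount of data, all links have the same weight, and capacities do not bind. Lower bounds for this case also apply to models that contain it. Our upper bounds are for this case only.

A sampled set $\mathcal S$ *reaches* $v$ if $\Gamma(v)\cap\mathcal S\neq\varnothing$. Let $\operatorname{miss}(\mathcal S)$ be the fraction of devices that it does not reach. Let $\gamma(G)$ be the least size of a set that reaches every device.

### B. Distributed Machine Learning Model

Missed data impose an error floor that training cannot remove. For example, give device $v$ one datapoint whose feature vector is the $v$-th unit vector and whose label $a_v$ is a uniform sign, independent of the other labels and of $\mathcal S$. The global squared loss is
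$$F(\mathbf w)=\frac1{2|\mathcal N|}\sum_v(w_v-a_v)^2,$$
and its minimum is zero. Every model computed from the reached data has expected loss at least $\frac12\mathbb E\operatorname{miss}(\mathcal S)$. Fitting the reached labels and setting the other weights to zero attains this value.

### C. Sampler Model

**Definition 1** (Anonymous sampler). All devices start in the same state. In each of $\ell$ layers, a common function updates each state from the device's own state, the multiset of its neighbors' states, and the multiset of all states. A randomized, permutation-equivariant decoder then maps the list of final states to $\mathcal S$.

States and update functions are arbitrary. The decoder may, for instance, sample from a softmax or take the top scores with random tie-breaking. A two-layer GCN with such a decoder has depth at most three, since one layer suffices to compute the normalizing degrees.

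**Definition 2** (Identified sampler). Each device draws an independent uniform label in $[0,1]$, which supplies its identifier and its random features. The server sees $G$ and all labels, and broadcasts $\lfloor\sqrt{|\mathcal N|}\rfloor$ bits. Each device then decides whether to join $\mathcal S$ by a common measurable rule. The rule reads the broadcast and the isomorphism type of the rooted, labeled subgraph induced on the devices within distance $\ell$. The sampler is *broadcast-free* if the rule ignores the broadcast.

In both definitions, $\ell$ is the *depth*. The functions may be chosen with knowledge of $G$, so our lower bounds hold even after training on the target network. They do not cover unrestricted centralized post-processing, such as running the greedy algorithm on the entire graph.

### D. Sampling Objective

A sampler is **$(\alpha,\eta)$-accurate** on $G$ if
$$\mathbb E|\mathcal S|\le\alpha\,\gamma(G)\qquad\text{and}\qquad\mathbb E\operatorname{miss}(\mathcal S)\le\eta.\tag{1}$$
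We seek the least depth at which (1) can be met on every network of a given size or degree.

**Solution overview:** Both lower bounds partition the devices into classes $C$ on which the sampling probability has a constant value $x_C$. They then use
$$\Pr[v\text{ is reached}]\le\sum_C|\Gamma(v)\cap C|\,x_C,\qquad\mathbb E|\mathcal S|=\sum_C|C|\,x_C.\tag{2}$$
The task is to build a network that has a small dominating set, although every choice of the $x_C$ that reaches almost all devices is expensive.

## III. Determining the Depth of a Sampler

### A. Definitions

**Definition 3** (Masking sequence). Partitions $\Pi_0,\dots,\Pi_T$ of the devices form a *masking sequence* if, for each $t<T$:

1. $\Pi_{t+1}$ refines $\Pi_t$;
2. any two devices in one class of $\Pi_{t+1}$ have equally many neighbors in each class of $\Pi_t$.

By induction, the states of an anonymous sampler after $t$ layers are constant on the classes of $\Pi_t$. If its depth is at most $T$, equivariance of the decoder then makes the sampling probabilities constant on the classes of $\Pi_T$.

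### B. Tight Bound on Depth

**Theorem 1** (Optimal depth). *There are absolute constants $c_1,c_2,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$, $(\ln\Delta)^8\le\alpha\le\Delta^{1/16}$ and $\Delta^{-2}\le\eta\le1/100$, and put*
$$\Lambda=\log_\alpha\Delta\cdot\big(1+\log_\alpha(1/\eta)\big).$$

*(a) Every network with $|\Gamma(v)|\le\Delta$ for all $v$ has an $(\alpha,\eta)$-accurate sampler of depth at most $c_2\Lambda$. This sampler is both anonymous and identified. Its parameters depend on the network only through $\Delta$ and $|\mathcal N|/\gamma(G)$.*

*(b) On some network with at most $\Delta$ devices, no anonymous sampler of depth less than $c_1\Lambda$ is $(\alpha,\eta)$-accurate.*

*(c) On some network with $|\Gamma(v)|\le\Delta$ for all $v$, no identified sampler of depth less than $c_1\Lambda$ is $(\alpha,\eta)$-accurate.*

*Proof.* See Appendix A. ∎

Taking $\Delta=N$ in (a) and (b) gives the law in the abstract. It also shows how a fixed architecture degrades with size.

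**Corollary 1** (Samplers of fixed depth). *Fix $\ell\ge1$ and let $N$ be large enough. The best $\alpha$ that anonymous samplers of depth $\ell$ can guarantee on all networks with at most $N$ devices is $N^{\Theta(1/\ell)}$ for $\eta=1/100$, and $N^{\Theta(1/\sqrt\ell)}$ for $\eta=1/N$. The implied constants are absolute.*

*Proof.* Put $\Delta=N$ and $\alpha=N^x$ with fixed $x\le1/16$. In the two cases, $\Lambda=\Theta(1/x)$ and $\Lambda=\Theta(1/x^2)$, so Theorem 1 applies. For $\ell$ below an absolute constant, the upper bound follows by sampling every device. ∎

The lower bounds rest on the next construction. Its masking sequence has length about $rq$, while its size is exponential only in $r+q$.

**Proposition 1** (Layered network). *Let $r\ge2$ be even, and let $q\ge1$ and $\lambda\ge2r$ be integers. There is a network $H$ with $n$ devices, a set $U$ of devices, and a masking sequence $\Pi_0,\dots,\Pi_T$ such that*
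$$\lambda^{2q+r}\le n\le\lambda^{3q+r},\qquad\gamma(H)\le rq+1,\qquad|U|\ge\tfrac14\lambda^{1-q}n,\qquad T\ge rq-1,$$
*and*
$$|\Gamma(v)\cap C|\le|C|/\lambda\qquad\text{for all }v\in U,\ C\in\Pi_T.\tag{3}$$

*Proof.* See Appendix B. ∎

For example, take $r=4$, $q=1$ and $\lambda\ge8$. The network has at most $\lambda^7$ devices, and five of them reach all data. By (2) and (3), a two-layer GCN with an equivariant decoder and any budget up to $\lambda/2$ misses at least one eighth of the data in expectation, whatever its weights.

For part (c), we also need to remove the server's broadcast.

**Proposition 2** (Removing the broadcast). *Let $H$ have $n\ge2000$ devices, and let $a\ge1$ and $b\ge1/(4n)$. Suppose that every broadcast-free identified sampler of depth $\ell$ on $H$ with $\mathbb E|\mathcal S|\le a$ has $\mathbb E\operatorname{miss}(\mathcal S)\ge b$. Then, on the disjoint union of $n^6$ copies of $H$, every identified sampler of depth $\ell$ with $\mathbb E|\mathcal S|\le n^6a/8$ has $\mathbb E\operatorname{miss}(\mathcal S)\ge b/4$.*

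*Proof.* See Appendix C. ∎

## IV. Device Sampling with Identifiers

### A. Dependence on Network Size

The network in Theorem 1(c) is much larger than its degree. When size is the constraint, identifiers do help. We next determine by how much.

**Theorem 2** (Identified samplers on $N$ devices). *Let $0<\eta\le1/100$.*

*(a) Let $\ell\ge1$, and suppose that $d=\lfloor\ln N/(7\ln(6\ell+6))\rfloor$ is at least $5$. There is a network with at most $N$ devices on which every $(\alpha,\eta)$-accurate identified sampler of depth $\ell$ satisfies*
$$\ln(16\alpha)\ge\frac{\sqrt{d\,\min\{d,\ln(1/\eta)\}}}{18(\ell+1)}.\tag{4}$$

*(b) For every integer $t\ge1$, a broadcast-free identified sampler of depth $3t+9$ is $(\alpha,\eta)$-accurate on all networks with at most $N$ devices, with $\alpha=\lceil2(2N)^{2/t}\ln(1/\eta)\rceil$.*

*Proof.* See Appendix D. ∎

For $\eta=1/N$, fixed $\ell\ge2$ and large $N$, the best $\alpha$ thus lies between $N^{\Omega(1/(\ell\log\ell))}$ and $N^{O(1/\ell)}$. By Corollary 1, it is $N^{\Theta(1/\sqrt\ell)}$ without identifiers. Identifiers therefore give a nearly quadratic saving in depth, and no more than a quadratic one up to a logarithmic factor. The sampler in (b) uses unrestricted local computation.

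### B. Multi-Pass Decoding and Distributed Algorithms

A natural repair for a shallow network is to run it several times. After each pass, the server samples the devices whose scores exceed a threshold, and marks them for the next pass.

Suppose that there are $P$ local passes of depth $\ell$, and that all thresholds and other global values fit in the broadcast. The server can simulate the passes and send these values at the start. The procedure is then an identified sampler of depth $P\ell$. By (4), polylogarithmic $\alpha$ with $\eta=1/N$ requires
$$P\ell=\Omega\big(\log N/(\log\log N)^2\big).$$
This supports the choice in [1] to add a sequential stage, although it proves no guarantee for GCN-branch itself.

Our bounds also apply in the LOCAL model of distributed computing, where devices have distinct identifiers and exchange unbounded messages in synchronous rounds.

**Corollary 2** (Locality of dominating sets). *Consider randomized LOCAL algorithms that output a dominating set of expected size at most $\alpha\gamma(G)$.*

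*(a) On graphs of degree at most $\Delta$, a fixed number $\ell\ge2$ of rounds forces $\alpha\ge\Delta^{\Omega(1/\sqrt\ell)}$ for large $\Delta$. A ratio polylogarithmic in $\Delta$ requires $\Omega\big((\log\Delta/\log\log\Delta)^2\big)$ rounds.*

*(b) On graphs with at most $N$ vertices, a fixed number $\ell\ge2$ of rounds forces $\alpha\ge N^{\Omega(1/(\ell\log\ell))}$ for large $N$. A ratio polylogarithmic in $N$ requires $\Omega\big(\log N/(\log\log N)^2\big)$ rounds.*

*Proof.* Assign distinct identifiers and port numbers uniformly at random. The probability that a vertex is selected then depends only on the isomorphism type of its unlabeled ball of radius $\ell+1$. The broadcast-free estimates in Appendices A and D use only this property. Hence the bounds of Theorems 1(c) and 2(a) hold with depth $\ell+1$. Take $\eta=1/\Delta$ and $\eta=1/N$, respectively. ∎

For polylogarithmic ratios, the corresponding bounds in [11] are $\Omega(\log\Delta/\log\log\Delta)$ and $\Omega(\sqrt{\log N/\log\log N})$.

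## V. Conclusion and Future Work

We determined the worst-case depth that a learned sampler needs in order to reach the data of a network by one-hop offloading, in the parameter range of Theorem 1. At any fixed depth, the required oversampling grows polynomially with network size. Width, random features and training on the target network do not prevent this growth. These are worst-case results, and they are consistent with the good performance reported in [1] on random topologies.

Three questions remain open. The first is the factor $\log\ell$ in Theorem 2. The second is the case of constant $\eta$ with identifiers, where Theorem 2 leaves the depth between roughly $\sqrt{\log N}$ and $\log N$. The third is whether the upper bounds extend to binding processing and transmission capacities.

## Appendix A: Proof of Theorem 1

**Part (a).** We use the two nested loops of [12], and shorten the outer loop using the value of $\gamma=\gamma(G)$. Write $n=|\mathcal N|$ and put
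$$\beta=\alpha^{1/4},\qquad r=\lceil\log_\beta\Delta\rceil,\qquad q=\lceil\log_\beta(2/\eta)\rceil.$$
Every device starts *unserved*, with score zero. For $p=1,\dots,q$, and within each $p$ for $m=r-1,\dots,0$, apply two layers:

1. A device $v$ is *active* if $\Gamma(v)$ contains more than $\tau_p=n/(\gamma\beta^p)$ unserved devices. Each active device adds $\beta^{-m}$ to its score.
2. An unserved device $v$ becomes *served* if $\Gamma(v)$ contains at least $\beta^m$ active devices.

Within a phase $p$, the active set only shrinks. Hence, in the first layer of step $m$, every unserved $v$ has at most $\beta^{m+1}$ active devices in $\Gamma(v)$. For $m=r-1$ this follows from $\Delta\le\beta^r$.

After step $m=0$, every $\Gamma(v)$ contains at most $\tau_p$ unserved devices. Otherwise $v$ would have been active in that step, and all of $\Gamma(v)$ would be served. Summing over a minimum dominating set, at most $\gamma\tau_p=n\beta^{-p}$ devices are unserved after phase $p$.

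Now count incidences between active and unserved devices in step $(p,m)$. The number of active devices is at most
$$n\beta^{-(p-1)}\beta^{m+1}/\tau_p=\beta^{m+2}\gamma.$$
Each step therefore adds at most $\beta^2\gamma$ to the total score.

Finally, sample each device independently, with probability equal to its score times $\ln(2/\eta)$, capped at one. The scores in $\Gamma(v)$ sum to at least one when $v$ is served, so such a device is missed with probability at most $\eta/2$. The unserved fraction is at most $\beta^{-q}\le\eta/2$. Thus $\mathbb E\operatorname{miss}(\mathcal S)\le\eta$. Moreover,
$$\mathbb E|\mathcal S|\le rq\ln(2/\eta)\,\beta^2\gamma\le\alpha\gamma,$$
because $rq\ln(2/\eta)=O(\ln^3\Delta)$ is at most $\alpha^{1/2}$ for large $\Delta$. The depth is $2rq\le40\Lambda$.

**Parameters for (b) and (c).** Put $\lambda=\lfloor\alpha^2\rfloor$ and $X=\log_\lambda\Delta$, so that $X\ge\frac12\log_\alpha\Delta\ge8$. Let $r=2\lfloor X/8\rfloor$, which lies in $[X/8,X/4]$. Let $q$ be the largest integer in $[1,r]$ with $\lambda^{1-q}>32\eta$. It exists because $\eta\le1/100$. For large $\Delta$, we have $rq+1\le\ln^2\Delta$, and so
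$$\lambda\ge16\alpha(rq+1),\qquad\lambda^{3q+r}\le\lambda^{4r}\le\Delta.\tag{5}$$

If $q=r$, then $1+\log_\alpha(1/\eta)\le3\log_\alpha\Delta\le48q$. If $q<r$, then $1/\eta\le32\lambda^q\le\alpha^{2q+1}$, so $1+\log_\alpha(1/\eta)\le4q$. Since $r\ge\frac1{16}\log_\alpha\Delta$, both cases give $rq\ge\Lambda/768$.

It therefore suffices to rule out depths $\ell\le rq-1$. Let $H$, $U$ and $\Pi_0,\dots,\Pi_T$ be as in Proposition 1. Then $\ell\le T$, and $H$ has at most $\Delta$ devices.

**Part (b).** Sampling probabilities are constant on the classes of $\Pi_T$. If $\mathbb E|\mathcal S|\le\alpha\gamma(H)$, then (2), (3) and (5) show that each $v\in U$ is reached with probability at most $\mathbb E|\mathcal S|/\lambda\le1/2$. Hence $\mathbb E\operatorname{miss}(\mathcal S)\ge\lambda^{1-q}/8>\eta$.

**Part (c).** We first pass to a cover of high girth. Orient the edges of $H$, and give each edge $uv$ its own generator $g_{uv}$ of a free group. Free groups are residually finite. Hence there is a finite quotient $\mathfrak G$, of order $M$ say, in which no nonempty reduced word of length at most $2T+1$ is trivial.

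Define $\widetilde H$ on the pairs $(v,g)$ with $g\in\mathfrak G$, by joining $(u,g)$ to $(v,gg_{uv})$ for each oriented edge $uv$. The projection to $H$ is a bijection on each neighborhood. A cycle spells a reduced word that is trivial in $\mathfrak G$, so all induced balls of radius $T$ are trees. Preimages of dominating sets dominate, so $\gamma(\widetilde H)\le M(rq+1)$. The preimages of the $\Pi_t$ form a masking sequence, for which we keep the same notation.

Two devices in one class of $\Pi_T$ have isomorphic balls of radius $T$. To see this, match the balls outward from their roots, keeping matched devices at distance $s$ in one class of $\Pi_{T-s}$. For $s<T$, two such devices have equally many neighbors in each class of $\Pi_{T-s-1}$. Their parents, if any, lie in a common class of that partition. Their children can therefore be matched class by class.

A broadcast-free sampler of depth $\ell\le T$ thus has constant probabilities on the lifted classes. These classes are $M$ times larger than in $H$, while the neighbor counts are unchanged. By (2) and (3), each device above $U$ is reached with probability at most $\mathbb E|\mathcal S|/(M\lambda)$. Hence
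$$\mathbb E|\mathcal S|\le a:=M\lambda/2\quad\Longrightarrow\quad\mathbb E\operatorname{miss}(\mathcal S)\ge b:=\lambda^{1-q}/8.$$

Proposition 2 applies, since $\widetilde H$ has at least $\lambda^{2q+r}$ devices. By (5), $\alpha\gamma(\widetilde H)\le a/8$. On the resulting union of copies, every identified sampler that meets the budget in (1) has $\mathbb E\operatorname{miss}(\mathcal S)\ge\lambda^{1-q}/32>\eta$. Neighborhood sizes are the same as in $H$, and so are at most $\Delta$. ∎

## Appendix B: Proof of Proposition 1

The network consists of *sources*, *collectors* and one *hub*. The hub is adjacent to every collector. Every other link joins a source to a collector.

**Step 1: Sources.** Put $L=rq$, $K=\lambda^{2q+r}$, and $k_p=K\lambda^{p-1}$ for $1\le p\le q$. The sources form layers $E_1,\dots,E_L$. Layer $i$ belongs to *phase* $\lceil i/r\rceil$ and has $n_i=k_{\lceil i/r\rceil}$ sources. Write $U_j=E_1\cup\dots\cup E_j$, with $U_j=\varnothing$ for $j\le0$. Since $\lambda\ge2r\ge4$,
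$$|U_{pr}|\le\tfrac43rk_p\le\tfrac23\lambda k_p.\tag{6}$$

For $1\le p\le q$ and $-1\le i\le L$, define the target degrees
$$e_{p,i}=\begin{cases}0,&i\le(p-1)r,\\ \lambda^{\,q+\min\{i-(p-1)r,\ r\}},&i>(p-1)r.\end{cases}$$
They are nondecreasing in $i$, are divisible by $\lambda^q$, and satisfy
$$\lambda k_p\,e_{p,i-1}\le n_i\,e_{p,i}\qquad(1\le i\le L).\tag{7}$$
Indeed, the left side vanishes for $i\le(p-1)r+1$. For the other layers of phase $p$, we have $n_i=k_p$ and $e_{p,i}=\lambda e_{p,i-1}$. For later layers, $n_i\ge\lambda k_p$ and $e_{p,i}=e_{p,i-1}$. The last case is the restart: once the layers are larger, the degrees of kind $p$ no longer need to grow.

**Step 2: Collectors.** Every collector has a *kind* $p\in\{1,\dots,q\}$ and is adjacent to exactly $k_p$ sources. Links are placed by the following rule. Suppose that $m$ collectors each need $w\le n_i$ neighbors in $E_i$, and that $n_i$ divides $mw$. Identify $E_i$ with the residues modulo $n_i$, and give collector $s\in\{0,\dots,m-1\}$ the residues $sw,\dots,sw+w-1$. Every source in $E_i$ then gets exactly $mw/n_i$ of these collectors as neighbors.

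For each $p$ and each layer $i>(p-1)r$, put $\mu_{p,i}=e_{p,i-1}-e_{p,i-2}$ and create two classes of kind $p$. For $i\le(p-1)r$, both classes are empty and $\mu_{p,i}=0$.

*The mixed class $A_{p,i}$* has $\lambda\mu_{p,i}$ collectors. Each has

- $n_h/\lambda$ neighbors in $E_h$, for every $h\le i-2$;
- $w_{p,i}=k_p-|U_{i-2}|/\lambda$ neighbors in $E_i$;
- no other neighbors among the sources.

This class is nonempty only when layer $i-1$ belongs to phase $p$. In that case (6) gives $0<w_{p,i}\le k_p\le n_i$.

A source in $U_{i-2}$ has $\mu_{p,i}$ neighbors in $A_{p,i}$. A source in $E_i$ has
$$f_{p,i}=\frac{\lambda\mu_{p,i}w_{p,i}}{n_i}=\frac{\mu_{p,i}\,(\lambda k_p-|U_{i-2}|)}{n_i}$$
neighbors there. This is an integer, because the last numerator is divisible by $\lambda^qK$, which is a multiple of $n_i$. The placement rule therefore applies. If $A_{p,i}$ is empty then $f_{p,i}=0$, and otherwise (7) gives
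$$f_{p,i}\le e_{p,i}\,w_{p,i}/k_p\le e_{p,i}.\tag{8}$$

*The pure class $B_{p,i}$* has $(e_{p,i}-f_{p,i})\,n_i/k_p$ collectors, each with $k_p$ neighbors in $E_i$. A source in $E_i$ thus has exactly $e_{p,i}$ neighbors in $A_{p,i}\cup B_{p,i}$.

Let $C_{p,j}=\bigcup_{i\le j}(A_{p,i}\cup B_{p,i})$. A source in $E_j$ has $e_{p,j}$ neighbors in $C_{p,j}$. For a source in $E_h$ with $h\le j-1$, the number is
$$e_{p,h}+\sum_{i=h+2}^{j}\mu_{p,i}=e_{p,j-1},\tag{9}$$
which does not depend on $h$.

**Step 3: Size and domination.** By the last two counts with $j=L$, each source has at most $\lambda^{q+r}$ neighbors of each kind. Counting links and using (6), the number of collectors is at most
$$\lambda^{q+r}|U_L|\sum_p\frac1{k_p}\le\lambda^{q+r}\cdot\frac23K\lambda^q\cdot\frac4{3K}=\frac89K.$$
Together with the hub, they number at most $K$. Hence
$$K\le n\le\tfrac43rk_q+K\le2rk_q\le\lambda^{3q+r}.\tag{10}$$

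Let layer $i$ belong to phase $p$, so that $n_i=k_p$. Any member of $B_{p,i}$ is adjacent to all of $E_i$. If $B_{p,i}$ is empty, then $f_{p,i}=e_{p,i}>0$. In that case $A_{p,i}$ is nonempty and (8) forces $w_{p,i}=k_p$, so its members are adjacent to all of $E_i$. One collector per layer, together with the hub, therefore dominates $H$. Thus $\gamma(H)\le L+1$.

**Step 4: The masking sequence.** Let $\mathcal P_j$ partition the sources into $U_j,E_{j+1},\dots,E_L$. Let $\mathcal Q_j$ partition the collectors into the nonempty sets among

- $C_{p,j}$, for all $p$;
- $A_{p,i}$ and $B_{p,i}$, for all $p$ and all $i>j$.

Both partitions become finer as $j$ decreases. They have two properties.

(i) *Collectors in one class of $\mathcal Q_j$ have equally many neighbors in each class of $\mathcal P_j$.* A member of $C_{p,j}$ has all its $k_p$ source neighbors in $U_j$. Members of a single mixed or pure class have the same count in every layer.

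(ii) *Sources in one class of $\mathcal P_{j-1}$ have equally many neighbors in each class of $\mathcal Q_j$.* Within a single layer, this holds by construction. A source in $U_{j-1}$ has $e_{p,j-1}$ neighbors in $C_{p,j}$, by (9). For $i>j$, it lies in $U_{i-2}$, so it has $\mu_{p,i}$ neighbors in $A_{p,i}$ and none in $B_{p,i}$.

Keep the hub in a class of its own, and set
$$\Pi_{2s}=(\mathcal P_{L-s},\mathcal Q_{L-s}),\qquad\Pi_{2s+1}=(\mathcal P_{L-s-1},\mathcal Q_{L-s}).$$
By (i) and (ii), this is a masking sequence. Fix $j=r/2+1$ and stop at
$$T=2(L-j)+1=2rq-r-1\ge rq-1.$$
Then $\Pi_T=(\mathcal P_{j-1},\mathcal Q_j)$.

**Step 5: The set $U$.** Take $U=U_{j-1}$. By (10), $|U|=rK/2\ge\lambda^{1-q}n/4$. For $v\in U$, we check (3) on each class that meets $\Gamma(v)$.

- The class $U$ meets $\Gamma(v)$ only in $v$, and $|U|\ge\lambda$.
- For $i>j$, the class $A_{p,i}$ has $\lambda\mu_{p,i}$ members, of which $\mu_{p,i}$ are adjacent to $v$.
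- The class $C_{p,j}$ has $n_je_{p,j}$ links to $E_j$, and each member has $k_p$ source neighbors. By (7), $|C_{p,j}|\ge n_je_{p,j}/k_p\ge\lambda e_{p,j-1}$. By (9), exactly $e_{p,j-1}$ of its members are adjacent to $v$.

This proves (3). ∎

## Appendix C: Proof of Proposition 2

Fix a broadcast string and run the local rule with that string. For each copy of $H$, record the fraction of its devices that are sampled and the fraction that are missed. These $n^6$ pairs are independent and identically distributed in $[0,1]^2$. By hypothesis, the first coordinate has mean greater than $a/n$, or the second has mean at least $b$.

Call the string *successful* if the two averages over the copies are at most $a/(2n)$ and $b/2$, respectively. Success requires a particular one of these averages to fall at least $1/(8n)$ below its mean. By Hoeffding's inequality, this has probability at most $e^{-n^4/32}$.

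The union has $n^7$ devices, so there are at most $2^{n^{3.5}}$ strings. Since $n\ge2000$, the probability that any string is successful is at most $1/4$.

Now let the server choose the string. By Markov's inequality, $|\mathcal S|\le n^6a/2$ with probability at least $3/4$. With probability at least $1/2$, this bound holds and no string is successful. On that event $\operatorname{miss}(\mathcal S)>b/2$. Hence $\mathbb E\operatorname{miss}(\mathcal S)\ge b/4$. ∎

## Appendix D: Proof of Theorem 2

**Part (a).** Put $k=2\ell+2$. Let $H$ have device set $\{1,\dots,3k\}^d$, with two distinct devices adjacent when they differ by at most one in every coordinate. It has $n=(3k)^d\ge6^5$ devices, and $n^7\le N$. The set $\{2,5,\dots,3k-1\}^d$ dominates it, so $\gamma(H)\le k^d$.

*Classes.* Partition $\{1,\dots,3k\}$ into $I=\{\ell+1,\dots,3k-\ell\}$ and singletons. Note that $|I|\ge2k$. The classes of $H$ are the $d$-fold products of these parts. Two devices in one class have balls of radius $\ell$ that are translates of each other. A broadcast-free sampler therefore has a constant probability $x_C$ on each class $C$.

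*Weights.* Let
$$Y=\{1,4,\dots,3\ell+4\}\cup\{3\ell+6,3\ell+9,\dots,3k\},$$
which has $k+1$ points. Each point of $\{1,\dots,3k\}$ is within distance one of exactly one point of $Y$. The only exception is $3\ell+5\in I$, which is within distance one of two. Put
$$\theta=\tfrac13\sqrt{\min\{1,\ln(1/\eta)/d\}},\qquad y(i)=\frac{1-\theta}3+\theta\,\mathbf 1[i\in Y],\qquad z(i)=\sum_{|i'-i|\le1}y(i'),$$
where $i$ and $i'$ range over $\{1,\dots,3k\}$. Then
$$\sum_iy(i)=k+\theta,\qquad z(i)\le1+\theta\,\mathbf 1[i=3\ell+5].$$
So $z$ has average at most $1+\theta/(2k)$ on every part.

Define a probability measure on the devices by $\nu(v)=(k+\theta)^{-d}\prod_{h=1}^dy(v_h)$. Neighborhoods are products, so $\nu(\Gamma(s))=(k+\theta)^{-d}\prod_hz(s_h)$. Classes are also products, so the average of $\prod_hz(s_h)$ over any class is at most $(1+\theta/(2k))^d$. Hence
$$\mathbb E\,\nu(\text{reached devices})\le\sum_Cx_C\sum_{s\in C}\nu(\Gamma(s))\le\frac{\mathbb E|\mathcal S|}{k^d}\left(\frac{1+\theta/(2k)}{1+\theta/k}\right)^d\le\frac{\mathbb E|\mathcal S|}{k^d}\,e^{-\theta d/(3k)}.\tag{11}$$
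The last step uses $(1+x/2)/(1+x)\le1-x/3$ for $0\le x\le1/2$.

*From $\nu$ to the missed fraction.* For uniform $i$, the variable $y(i)$ has mean at least $1/3$ and variance at most $\theta^2/4$. Therefore
$$n\sum_v\nu(v)^2\le(1+9\theta^2/4)^d\le e^{3\theta^2d}.$$
By Cauchy–Schwarz, every set $W$ of devices satisfies $|W|/n\ge\nu(W)^2e^{-3\theta^2d}$. Apply this to the missed set, and use (11) and Jensen's inequality. This gives
$$\mathbb E|\mathcal S|\le a:=\tfrac12k^de^{\theta d/(3k)}\quad\Longrightarrow\quad\mathbb E\operatorname{miss}(\mathcal S)\ge b:=\tfrac14e^{-3\theta^2d}.$$

Here $a\ge1$ and $b\ge1/(4n)$, so Proposition 2 applies. Suppose that $16\alpha\le e^{\theta d/(3k)}$. On the union of $n^6$ copies, the budget in (1) is then at most $n^6a/8$. It follows that
$$\mathbb E\operatorname{miss}(\mathcal S)\ge e^{-3\theta^2d}/16\ge\eta^{1/3}/16>\eta,$$
where the last step uses $\eta\le1/100$. An accurate sampler must therefore have $\ln(16\alpha)>\theta d/(3k)$, which gives (4).

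**Part (b).** This is the approach of [11], [13], with the exponential shifts of [14]. Put $s=t+2$ and $\beta=\ln(2N)/t$. Each device $c$ draws an independent exponential variable $\delta_c$ of rate $\beta$. Its *value* at a device $v$ in its component is $\min\{\delta_c,s\}-\operatorname{dist}(c,v)$. We say that $c$ *owns* $v$ if this value exceeds every other value at $v$ by more than two. Each $c$ selects a smallest set that reaches all the devices it owns, breaking ties by labels.

*Cost.* The difference between two values changes by at most two along a link. Devices with different owners are therefore more than two hops apart, and no device reaches both. A minimum dominating set thus contains disjoint feasible choices for all the owners. So at most $\gamma(G)$ devices are selected in total.

*Coverage.* First ignore the truncation at $s$. For every real $x$, we have $\Pr[\delta_c>x+2]\ge e^{-2\beta}\Pr[\delta_c>x]$. Conditioning on the other variables, $c$ owns $v$ with probability at least $e^{-2\beta}$ times the probability that its value at $v$ is the largest. Summing over $c$, the device $v$ is owned with probability at least $e^{-2\beta}$.

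Truncation changes some variable with probability at most $Ne^{-\beta s}=e^{-2\beta}/2$. Hence $v$ is reached with probability at least $\frac12(2N)^{-2/t}$.

*Depth.* The largest value at $v$ is nonnegative. So an owner of $v$ lies within distance $s$, and ownership of $v$ is determined within distance $s+2$. A selected device lies within distance $s+1$ of the device that selects it. Every decision is therefore determined within distance $(s+1)+s+(s+2)=3t+9$.

Run $\lceil2(2N)^{2/t}\ln(1/\eta)\rceil$ independent copies of this procedure in parallel, and take the union of the selected sets. Each device is missed with probability at most $\eta$, and the size bound holds for every outcome. ∎
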